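# Subexponential method for the upper bound of optimal value in interval convex quadratic program, up to a vanishing widening of the data

Claude

*Autonomous unpublished manuscript*

**Abstract** The largest optimal value of an interval convex quadratic program with $n$ nonnegative variables, $m$ inequalities and $k$ equations is a maximum over $2^k$ extremal scenarios. We show that exponential enumeration can be avoided if a small backward error is accepted. Let $N=n+m+k$, and let the data be rational and scaled to $[-1,1]$. In deterministic time $2^{O(N/(\log N)^{1/50})}$, times a polynomial in the input length, we find one extremal scenario with the following property. After each coefficient $a$ is moved outwards by $\varepsilon|a|+\delta$, its optimal value plus $\delta$ bounds the optimal values of all original scenarios. Here $\varepsilon\to0$, $\delta$ decays faster than every inverse polynomial in $N$, and the Hessian is perturbed through a factor. No sparsity or regularity is assumed. The proof is a reduction to counting the solutions of sparse Boolean formulas, for which we invoke the subexponential algorithm announced in 2026.

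**Keywords:** Quadratic programming; Interval systems; Optimal value range; Subexponential algorithm; Backward error

**Mathematics Subject Classification (2020)** 65G40; 90C20; 68Q25

## 1 Introduction

When the coefficients of a program are known only within intervals, one wants to know how large its optimal value can become. With interval equations this question is NP-hard already for linear programs [2, 6]. For convex quadratic programs, Hladík [3] expressed the upper bound through $2^k$ dual problems, assuming a zero duality gap. Li, Xia and Li [1] removed that assumption by a formula with $2^k$ primal scenarios. They noted that such formulas are limited to small dimensions, and asked for approximation methods. Later work treats more general forms of the program [4, 5] and tractable relaxations in the linear case [7]. We know of no method for dense programs that has subexponential running time and a vanishing guaranteed error.

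We give such a method, with the error measured componentwise in the data. It encloses the upper bound between the optimal values of one extremal scenario and of a slightly perturbed copy. The running time is $2^{o(N)}$, hence $2^{o(k)}$ when $n+m=O(k)$, up to a polynomial factor in the input length. The same technique gives a regularity test for interval matrices with the same backward error.

A result of this kind contradicts the Exponential Time Hypothesis (Theorem 4.1). Recent preprints refute that hypothesis and its counting version; see [9–11]. We use their counting algorithm as a black box. It does not apply directly, because a dense program has about $N^2$ coefficients and real multipliers of very different magnitudes, while we can afford only formulas of nearly linear size. Linear side constraints are admitted in [10, Corollary 49], but each costs a polynomial factor, and we have order $N$ of them. Our contribution is the reduction that bridges this gap.

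The reduction is in the spirit of the sparsification of clauses in [8, 12]. It borrows the correction of small samples by larger ones from Alman and Williams [13], a minimax argument from committee selection [14], and the graph sparsifiers of [15].

## 2 Preliminaries

An interval matrix $\mathbf A=[\underline A,\overline A]$ has center $A_c$ and radius $A_\Delta$. Inequalities and absolute values are entrywise, and $M^+,M^-\ge0$ are the positive and negative parts of $M$. We write $e$ and $E$ for a vector and a matrix of ones, put $T_y=\operatorname{diag}(y)$ and $\operatorname{sgn}0=1$, and take logarithms to base 2.

The program studied in [1] is
$$\operatorname{Min}\{\tfrac12x^T\mathbf Qx+\mathbf c^Tx\mid \mathbf Ax\le\mathbf b,\ \mathbf Bx=\mathbf d,\ x\ge0\},\tag{1}$$
where all $Q\in\mathbf Q$ are positive semidefinite. Its upper bound $\overline f$ is the supremum of the optimal values of its scenarios. An infeasible scenario has value $\infty$.

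Since $x\ge0$, replacing $\mathbf Q$ by $\overline Q$ does not change $\overline f$. Symmetric Gaussian elimination gives, in polynomial time, a rational factorization $\overline Q=G^TDG$. Here $G$ has $l\le n$ rows, and $D$ is diagonal with entries $D_i\in[1,4]$, after scaling the rows of $G$ by powers of 2. So it suffices to treat
$$\operatorname{Min}\{\tfrac12(\mathbf Gx)^TD(\mathbf Gx)+\mathbf c^Tx\mid \mathbf Ax\le\mathbf b,\ \mathbf Bx=\mathbf d,\ x\ge0\},\tag{2}$$
where a scenario uses the same $G\in\mathbf G$ in both places. Program (1) is the case $G_\Delta=0$. Multiplying its objective and constraints by positive constants puts all endpoints of (2) in $[-1,1]$.

For $y=(y^1,y^2)\in\{\pm1\}^k\times\{\pm1\}^l$, the *extremal scenario* $y$ has data $\overline A,\underline b,\overline c$ and
$$B_y=B_c-T_{y^1}B_\Delta,\qquad d_y=d_c+T_{y^1}d_\Delta,\qquad G_y=G_c-T_{y^2}G_\Delta .$$
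Its optimal value is $f_y$. Put $N=n+m+k\ge2$ and
$$\beta=\lceil(\log N)^{1/50}\rceil,\qquad \varepsilon=1/\beta,\qquad \delta=2^{-2^\beta}.\tag{3}$$
The *widened program* is obtained from (2) by replacing every interval $[\underline a,\overline a]$, including those of length zero, by
$$[\,\underline a-\varepsilon|\underline a|-\delta,\ \ \overline a+\varepsilon|\overline a|+\delta\,].$$
Its quantities carry a star.

All asymptotic notation refers to $N\to\infty$, with absolute constants. We put $\alpha=\beta^{-2}$ and $\gamma=\beta^{-7}$. We use freely that $N^a\delta\to0$ and $\beta^a2^{-\beta}\to0$ for each fixed $a$. An algorithm is *fast* if it is deterministic and runs in time $2^{O(N/\beta)}L^{O(1)}$, where $L$ is the input length.

Let $q(u)=\frac12u^TD^{-1}u$. We need three known results.

**Theorem 2.1.** *(Dorn duality [16] and the Farkas lemma) If a scenario of (2) has finite value $f$, then there are $v\ge0$, $w$, $u$ with*
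$$c+A^Tv+B^Tw+G^Tu\ge0,\qquad f=-b^Tv-d^Tw-q(u).$$
*If it is infeasible, then there are $v\ge0$, $w$ with $A^Tv+B^Tw\ge0$ and $b^Tv+d^Tw<0$.*

**Theorem 2.2.** *([10]; see also [9] and [11, Appendix C]) The satisfying assignments of a 3-CNF formula with $s$ variables and $O(s)$ clauses can be counted deterministically in time $2^{O(s\log\log s/\sqrt{\log s})}$.*

Our circuits have gates of fan-in two, and their size counts inputs and gates. Introducing one variable per gate preserves the number of solutions. Since $\sqrt{\log N}=\Theta(\beta^{25})$, counting the accepted inputs of a circuit of size $O(N\beta^{23})$ is therefore fast.

**Theorem 2.3.** *([15]) Given a nonnegatively weighted graph on $s$ vertices with Laplacian $\mathcal L$, and $0<\eta\le\frac12$, one can find in deterministic polynomial time a reweighted subgraph with $O(s/\eta^2)$ edges whose Laplacian lies between $(1-\eta)\mathcal L$ and $(1+\eta)\mathcal L$ in the semidefinite order.*

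Finally, define the floating-point numbers
$$\mathbb F=\{\mu2^\nu\mid \mu,\nu\in\mathbb Z,\ 0\le\mu<2^\beta,\ |\nu|\le20\cdot2^\beta\}.$$
Every number in $[\delta^{15},\delta^{-15}]$ can be rounded down to $\mathbb F$ with relative error at most $2^{1-\beta}$. Comparisons, exact products and rounded sums of nonnegative floating-point numbers with $O(\beta)$ bits have circuits of size $O(\beta^2)$.

## 3 Computing the upper bound

**Theorem 3.1.** *Let (2) have rational data and endpoints in $[-1,1]$, and let $\varepsilon,\delta$ be given by (3). A deterministic algorithm finds, in time $2^{O(N/(\log N)^{1/50})}L^{O(1)}$, a sign vector $y$ such that*
$$f_y\ \le\ \overline f\ \le\ f_y^*+\delta\ \le\ \overline f^{\,*}+\delta .\tag{4}$$
*Infinite values are allowed.*

Each of $f_y$ and $f_y^*$ is the value of one ordinary convex quadratic program. Only the middle inequality needs proof.

We first describe the multipliers of all scenarios by one system. Consider nonnegative vectors $z=(\lambda,v,w^+,w^-,u^+,u^-)$, and write $w=w^+-w^-$, $u=u^+-u^-$. Call $z$ *complementary* if $w_i^+w_i^-=0$ and $u_i^+u_i^-=0$ for all $i$, and then put $y(z)=-\operatorname{sgn}(w,u)$. Define
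$$H=(\,\overline c,\ \overline A^T,\ \overline B^T,\ -\underline B^T,\ \overline G^T,\ -\underline G^T\,),\qquad h^T=(\,0,\ -\underline b^T,\ -\underline d^T,\ \overline d^T,\ 0,\ 0\,).$$
If $\chi$ is the indicator vector of the coordinates $v,w^+,w^-$, then
$$H^*=H+\varepsilon|H|+\delta E,\qquad h^*=h+\varepsilon|h|+\delta\chi .$$
The next statement is the sign argument of [1, 3] in homogeneous form. It needs no scaling of the data.

**Proposition 3.1.** *(i) Let a scenario have value $f>-\infty$. Then some complementary $z$ satisfies $\|z\|_\infty=1$ and $Hz\ge0$. It can be chosen with $\lambda>0$ and $h^Tz-q(u)/\lambda\ge\lambda f$ if $f$ is finite, and with $\lambda=0$, $u=0$, $h^Tz>0$ if $f=\infty$.*

*(ii) Let $z$ be complementary, $Hz\ge0$ and $y=y(z)$. If $\lambda>0$, then $\lambda f_y\ge h^Tz-q(u)/\lambda$. If $\lambda=0$, $u=0$ and $h^Tz>0$, then $f_y=\infty$.*

**Proof:** (i) Split the multipliers of Theorem 2.1 into positive and negative parts, with $\lambda=1$ or $\lambda=0$ respectively. Passing from the scenario's coefficients to the endpoints in $H$ and $h$ can only increase the products with $z$. Then normalize.

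(ii) We have $Hz=\lambda\overline c+\overline A^Tv+B_y^Tw+G_y^Tu$ and $h^Tz=-\underline b^Tv-d_y^Tw$. Every feasible $x$ of scenario $y$ therefore satisfies
$$0\le x^THz\le\lambda\overline c^Tx+u^TG_yx-h^Tz .$$
This proves the second claim. The first follows from $u^TG_yx\le\frac\lambda2(G_yx)^TD(G_yx)+q(u)/\lambda$. $\square$

In particular $\overline f=\max_yf_y$, which for $G_\Delta=0$ is the formula of [1]. The following search procedure replaces the enumeration. It is proved in Section 4.

**Proposition 3.2.** *Let $N$ be large. Let $C^1,C^2$ be rational matrices with $O(N)$ rows and columns and entries in $[\delta^{21},\delta^{-21}]$. Let $\Phi$ be a circuit of size $O(N\beta^2)$ that reads a vector over $\mathbb F$ and rejects zero. A fast algorithm either fails or returns an accepted $z$ with*
$$C^2z\le(1+\alpha)C^1z .$$
*It does not fail if some accepted $z$ satisfies $C^2z\le C^1z$.*

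**Proof of Theorem 3.1:** For $N$ below an absolute constant, maximize $f_y^*$ over all $y$. This gives $f_y^*=\overline f^{\,*}\ge\overline f$. Now let $N$ be large.

Put $H'=(H+H^*)/2$ and $h'=(h+h^*)/2$, and let $\hat D_i$ be $D_i$ rounded down to $\mathbb F$. For each $t\in\mathbb F\cup(-\mathbb F)\cup\{\infty\}$, consider vectors $z$ and $\zeta=(\zeta_1,\dots,\zeta_l)$ over $\mathbb F$ subject to
$$\begin{gathered}z\text{ complementary},\quad \tfrac12\le\|z\|_\infty\le2,\quad \zeta_i\le\delta^{-4},\quad u_i^2\le2\hat D_i\lambda\zeta_i,\\ \lambda\ge\delta^4\ \text{ if }t\ne\infty,\qquad \lambda=0\ \text{ if }t=\infty,\end{gathered}\tag{5}$$
and
$$H'z\ge0,\qquad h'^Tz-e^T\zeta-t\lambda\ge0.\tag{6}$$
The term $t\lambda$ is omitted when $t=\infty$.

A circuit of size $O(N\beta^2)$ checks (5). Let $M$ be the matrix of system (6). Apply Proposition 3.2 with $C^1=M^++\delta^{15}E$ and $C^2=M^-+\delta^{15}E$. For each returned vector compute $f^*_{y(z)}$, and output the sign vector with the largest value. If nothing is returned, output any $y$. There are $2^{O(\beta)}$ values of $t$, so the algorithm is fast.

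(i) We first bound the value produced by a returned vector. By (5), $\|(z,\zeta)\|_1\le\delta^{-5}$. Hence (6) holds up to the error $\alpha M^+(z,\zeta)+\delta^{10}e$. The columns of $M^+$ belonging to $\zeta$ vanish. Moreover,
$$|H'|\le2|H|+\delta E,\qquad H^*-H'=\tfrac12(\varepsilon|H|+\delta E),$$
and the same relations hold for $h$ with $\chi$ in place of $E$. Since $\alpha=o(\varepsilon)$ and $\|z\|_1\ge\frac12$, we obtain
$$H^*z\ge0,\qquad h^{*T}z-e^T\zeta\ge(t-\alpha|t|)\lambda+\tfrac\delta4\chi^Tz-\delta^{10},$$
again without the term in $\lambda$ when $t=\infty$.

If $t$ is finite, then $e^T\zeta\ge q(u)/\lambda$ by (5). Proposition 3.1(ii), applied to the widened program, gives
$$f^*_{y(z)}\ge t-\alpha|t|-\delta^6.\tag{7}$$
If $t=\infty$, then $\lambda=0$, $u=0$ and $\chi^Tz\ge\frac12$. Thus $h^{*T}z>0$ and $f^*_{y(z)}=\infty$.

(ii) Now fix any scenario with value $f>-\infty$. We show that some run yields a value at least $f-\delta$. Take $z$ from Proposition 3.1(i). Below, *truncating* a nonnegative number means replacing it by $0$ if it is below $\delta^7$, and rounding it down to $\mathbb F$ otherwise.

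We construct a complementary $\tilde z$ whose coordinates $v,w^\pm$ are the truncations of those of $z$, and such that
$$\tfrac12\le\|\tilde z\|_\infty\le2,\qquad |\tilde z-z|\le4\alpha\tilde z+r\quad\text{for some }r\ge0\text{ with }\|r\|_1\le\delta^{3/2}.\tag{8}$$
Since $|H|\le E$ and $|h|\le\chi$, any such vector satisfies
$$H'\tilde z\ge(\tfrac\varepsilon2-4\alpha)|H|\tilde z+(\tfrac\delta4-\delta^{3/2})e\ge0,\qquad h'^T\tilde z\ge h^Tz-N\delta^7+\tfrac\delta2\chi^T\tilde z.\tag{9}$$

① Suppose that $f>0$ and $\lambda<2\delta^4$. This includes $f=\infty$. Then $0\le h^Tz\le N$ and $q(u)\le N\lambda$, so $\|u\|_1\le4N\delta^2$. Set $\tilde\lambda=0$, $\tilde u^\pm=0$ and $\zeta=0$. Then (8) holds and $\chi^T\tilde z\ge\frac12$. By (9), system (5)–(6) is solvable for $t=\infty$. That run yields the value $\infty$.

② In the remaining case $f$ is finite. Put
$$\lambda_1=\max(\lambda,2\delta^4),\qquad g=\frac{h^Tz-q(u)/\lambda_1}{\lambda_1}.$$
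If $\lambda_1>\lambda$, then $f\le0$, so $\lambda_1g\ge\lambda f\ge\lambda_1f$. Thus $g\ge f$ in either case. Also $|g|\le\delta^{-9}$.

Let $\tilde\lambda$ and $\tilde u^\pm$ be the truncations of $(1-3\alpha\operatorname{sgn}g)\lambda_1$ and $(1-3\alpha)u^\pm$. Put $\zeta_i=0$ if $\tilde u_i=0$. Otherwise round $u_i^2/(2D_i\lambda_1)$, which lies in $[\delta^{15},\delta^{-4}]$, down to $\zeta_i\in\mathbb F$. Then (8) holds. So does (5) for finite $t$, because for $\tilde u_i\ne0$
$$\tilde u_i^2\le(1-3\alpha)^2u_i^2\le(1-3\alpha)(1-o(\alpha))u_i^2\le2\hat D_i\tilde\lambda\zeta_i .$$

The interval
$$[\,g+2\alpha|g|-\delta/2,\ \ g+\tfrac52\alpha|g|-\delta/4\,]$$
is longer than the local spacing of $\pm\mathbb F$, so it contains some $t\in\pm\mathbb F$. For either sign of $g$ we have $(g+\frac52\alpha|g|)\tilde\lambda\le g\lambda_1$. Hence $t\tilde\lambda\le g\lambda_1-\delta^5/4$. Together with (9) and $e^T\zeta\le q(u)/\lambda_1$, this gives
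$$h'^T\tilde z-e^T\zeta-t\tilde\lambda\ge\delta^5/4-N\delta^7\ge0 .$$
So the run for this $t$ does not fail. By (7), it yields a value at least $g-\delta\ge f-\delta$.

Taking the supremum over all scenarios proves (4). $\square$

The width of the enclosure (4) depends only on the sensitivity of the scenario found.

**Corollary 3.1.** *Suppose that $f_y$ and $f_y^*$ in Theorem 3.1 are finite. Let $x$ be optimal for scenario $y$, and let $v,w,u$ be the multipliers of Theorem 2.1 for its widened copy. Then*
$$0\le\overline f-f_y\le\varepsilon\Gamma+2\delta(1+\|x\|_1)(1+\|(v,w,u)\|_1),$$
*where*
$$\Gamma=|\overline c|^Tx+v^T(|\overline A|x+|\underline b|)+|w|^T(|B_y|x+|d_y|)+|u|^T|G_y|x .$$

**Proof:** Consider $c^Tx+v^T(Ax-b)+w^T(Bx-d)+u^TGx-q(u)$. With the widened data of scenario $y$, this is at least $f_y^*$, by dual feasibility. With the original data it is at most $f_y$. Subtract and use (4). $\square$

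**Corollary 3.2.** *Let $\mathbf A$ be a rational square interval matrix of order $N$ with endpoints in $[-1,1]$. A fast algorithm either establishes that all $A\in\mathbf A$ are nonsingular, or finds a singular matrix in the widening $\mathbf A^*$.*

**Proof:** For bounded $N$, solve one linear program per orthant. Otherwise put
$$H=\begin{pmatrix}\overline A&-\underline A\\-\underline A&\overline A\end{pmatrix}.$$
By the Oettli–Prager theorem [17], $Ax=0$ for some $A\in\mathbf A$ if and only if $z=(x^+,x^-)$ satisfies $Hz\ge0$. Apply Proposition 3.2 to $H'z\ge0$ as above, with a circuit checking complementarity and $\frac12\le\|z\|_\infty\le2$. If $\mathbf A$ contains a singular matrix, truncation as in (9) shows that the run does not fail. A returned vector satisfies $H^*z\ge0$, as in part (i). The singular matrix is then found row by row by linear programming. $\square$

## 4 Relations between dense systems and sparse formulas

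We now prove Proposition 3.2. Throughout the proof $N$ is large. The first step approximates a dense matrix by sparse ones, in the mean square over the rows.

**Proposition 4.1.** *Let $P$ be a rational matrix with at most $S$ rows and columns and $|P|e\le e$, and let $1\le t=O(\log S)$ be an integer. In polynomial time one can find a matrix $P_t$ with entries in $4^{-t}\mathbb Z$ and $O(2^t)$ nonzeros per row, such that $|P_t|e\le2e$ and*
$$\|(P-P_t)\xi\|_2^2=O(St2^{-t})\qquad\text{whenever }\|\xi\|_\infty\le1 .$$

**Proof:** Treat $P^+$ and $P^-$ separately, so assume $P\ge0$. Let $R$ be a submatrix consisting of $r\ge4S2^{-t}$ rows. Apply Theorem 2.3, with $\eta^2=S/(r2^t)$, to the bipartite graph with weights $R_{ji}$. We get $\tilde R$ with $O(r2^t)$ nonzeros, and each row sum grows by a factor of at most $3/2$.

The Laplacian form is $\mathcal L(a,\xi)=\sum R_{ji}(a_j-\xi_i)^2$. It satisfies
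$$\mathcal L(a,-\xi)-\mathcal L(a,\xi)=4a^TR\xi,\qquad \mathcal L(a,-\xi)+\mathcal L(a,\xi)\le2(\|a\|_2^2+r).$$
Hence $|a^T(R-\tilde R)\xi|\le\eta r$ whenever $\|a\|_2^2=r$. That is,
$$\|(R-\tilde R)\xi\|_2^2\le\eta^2r=S2^{-t}.$$

At least half of the rows of $\tilde R$ have $O(2^t)$ nonzeros. Keep these, and repeat with the remaining rows of $R$, starting from $R=P$. After at most $t$ rounds, fewer than $4S2^{-t}$ rows remain. Replace them by zero. The total squared error is at most $(t+4)S2^{-t}$. Finally, round the entries towards zero to multiples of $4^{-t}$. This changes each row by $O(2^{-t})$ in the 1-norm. $\square$

A small mean square error still permits a few badly wrong rows, and one violated inequality invalidates a dual solution. We correct those rows by an exact signed expansion. This is why we need counting and not just satisfiability.

**Proposition 4.2.** *Let $\Psi$ be a circuit of size $O(N\beta^6)$ with Boolean input $\xi$. Let $P$ be a rational matrix with $O(N)$ rows and $|P|e\le e$, and let $\pi$ be a rational vector. A fast algorithm either fails or returns an accepted $\xi$ with $P\xi\le\pi+\gamma e$. It does not fail if some accepted $\xi$ satisfies $P\xi\le\pi$.*

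**Proof:** Let $S$, with $N\le S=O(N\beta^6)$, bound the size of $\Psi$ and the number $p$ of rows. Put $t_0=\lceil22\log\beta\rceil$ and $T=\lceil2\log S\rceil$. Take $P_{t_0},\dots,P_T$ from Proposition 4.1. Then $\|(P-P_T)\xi\|_\infty\le\gamma/4$ for every Boolean $\xi$.

(i) Say that row $j$ *jumps at level* $t>t_0$, for a given $\xi$, if
$$|((P_t-P_{t-1})\xi)_j|>\frac{\gamma}{8(t-t_0)^2}.$$
By Proposition 4.1, for every $\xi$ at most $\rho_t=c_0S\gamma^{-2}t^52^{-t}$ rows jump at level $t$, where $c_0\ge1$ is a constant. We have
$$\sum_{t>t_0}t^2\rho_t=O(N\beta^{20}t_0^72^{-t_0})=O(N/\beta).\tag{10}$$

Let $\psi_{j,t}(\xi)$ be the indicator of $(P_s\xi)_j\le\pi_j+\gamma/2$. Here $s$ is the last level up to $t$ at which row $j$ jumps, and $s=t_0$ if there is none. For $t=T$ this level satisfies $|((P_s-P)\xi)_j|\le\gamma/2$. Thus $\psi_{j,T}=1$ if $(P\xi)_j\le\pi_j$, and $\psi_{j,T}=0$ if $(P\xi)_j>\pi_j+\gamma$.

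It suffices to compute
$$Z=\sum_\xi\Psi(\xi)\prod_j\psi_{j,T}(\xi).$$
Indeed, if $Z>0$, we find a nonzero summand by fixing the input bits one at a time in $\Psi$, keeping the same matrices $P_t$.

(ii) Put $\Delta_{j,t_0}=\psi_{j,t_0}$ and $\Delta_{j,t}=\psi_{j,t}-\psi_{j,t-1}$ for $t>t_0$. Then
$$Z=\sum_{(t_1,\dots,t_p)}\ \sum_\xi\Psi(\xi)\prod_j\Delta_{j,t_j}(\xi).\tag{11}$$
For $t>t_0$, the function $\Delta_{j,t}$ vanishes unless row $j$ jumps at level $t$. So only tuples with at most $\rho_t$ entries equal to $t$, for each $t>t_0$, contribute. Since $\rho_t\ge p2^{-t}$, there are $2^{O(t\rho_t)}$ choices for the positions of these entries. By (10), we can list all such tuples, and there are $2^{O(N/\beta)}$ of them.

Fix one tuple. The factors with $t_j=t_0$ are indicators, each computed by $O(t_02^{t_0})$ gates. Joining them to $\Psi$ gives a circuit $\Psi'$ of size $O(N\beta^{23})$.

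(iii) The other factors depend only on the integers $4^s(P_s\xi)_j$ with $t_j>t_0$ and $t_0\le s\le t_j$. Each has absolute value at most $2\cdot4^s$, so it is determined by its residue modulo $8\cdot4^s$. Collect these residues in a vector $\Lambda(\xi)$. It lies in a product $\mathcal G=\prod_i\mathbb Z_{m_i}$ of cyclic 2-groups, and $|\mathcal G|=2^{O(N/\beta)}$ by (10). It remains to count, for each $g\in\mathcal G$, the inputs accepted by $\Psi'$ with $\Lambda(\xi)=g$.

Put $m_0=8\cdot4^T$ and $\langle a,g\rangle=\sum_ia_ig_im_0/m_i \bmod m_0$. For $g\ne0$, the map $a\mapsto\langle a,g\rangle$ is a homomorphism onto a nonzero subgroup of $\mathbb Z_{m_0}$, and every such subgroup contains $m_0/2$. Writing brackets for indicators, we therefore have
$$[g=0]=\frac1{|\mathcal G|}\sum_{a\in\mathcal G}\Big([\langle a,g\rangle=0]-[\langle a,g\rangle=m_0/2]\Big).$$
Apply this to $\Lambda(\xi)-g$. Each resulting count involves $\Psi'$ and a single linear congruence in $\xi$ modulo $m_0=S^{O(1)}$.

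Such a congruence has a circuit of size $O(S)$. Split its coefficients into $O(1)$ digits of $\lfloor\frac12\log S\rfloor$ bits. For each digit position, group the inputs by the value of that digit. Count the ones in each group with a linear-size binary counter. Then combine the $O(\sqrt S)$ counts by arithmetic on $O(\log S)$ bits.

Thus (11) is evaluated by $2^{O(N/\beta)}$ applications of Theorem 2.2 to circuits of size $O(N\beta^{23})$. $\square$

Proposition 4.2 has an absolute error, whereas Proposition 3.2 requires a relative one. We need to know the scale of the unknown vector, and listing all scales is too expensive. The next statement shows that a short list suffices if each row may treat a few terms separately.

**Proposition 4.3.** *Let $C$ be a rational matrix with $O(N)$ rows and $n'=O(N)$ columns, with entries in $[\delta^{21},\delta^{-21}]$. There are an integer $K=O(\beta^4)$ and a fast algorithm that lists $2^{O(N/\beta)}$ vectors $U$, whose entries are zero or powers of 2 with exponents of size $O(2^\beta)$, with the following property. For every nonzero $z\in\mathbb F^{n'}$, some listed $U$ satisfies $z\le U$ and*
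$$\tau_j:=\sum_{i\notin I_j}C_{ji}U_i\le2K(Cz)_j\qquad\text{for all }j.\tag{12}$$
*Here $I_j$ indexes the $K$ largest terms $C_{ji}U_i$ of row $j$, or all terms if $n'\le K$.*

**Proof:** Fix $z$. Let $a_j$ be the least power of 2 that is at least $(Cz)_j>0$, and put $\omega_{ji}=C_{ji}/a_j$. Then $\sum_i\omega_{ji}z_i\le1$ for each $j$. Put $r=\lceil N/\beta^2\rceil$. For a multiset $J$ of $r$ rows, let $\omega_i(J)=\sum_{j\in J}\omega_{ji}$.

If $j$ and the members of $J$ are drawn independently from any one distribution on the rows, symmetry gives
$$\mathbb E\sum_i\frac{\omega_{ji}}{\omega_i(J)+\omega_{ji}}=\frac{n'}{r+1}.$$
By the minimax theorem, there is a distribution of $J$ under which this expectation is at most $n'/(r+1)$ for every fixed $j$.

Under that distribution, let $\mu_i$ be the least number with $\Pr(\omega_i(J)\le\mu_i)\ge\beta^{-2}$. Then
$$\sum_i\frac{\omega_{ji}}{\mu_i+\omega_{ji}}\le\frac{\beta^2n'}{r+1}\qquad\text{for all }j.\tag{13}$$
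Also $\Pr(\omega_i(J)<\mu_i)<\beta^{-2}$. So we can fix $J$ such that $\omega_i(J)<\mu_i$ for at most $n'/\beta^2$ indices $i$. Since $\sum_i\omega_i(J)z_i\le r$, at most $r$ indices have $z_i>1/\omega_i(J)$. Let $X$ be the union of these two sets of indices.

For $i\in X$, let $U_i$ be $z_i$ rounded up to a power of 2, with $U_i=0$ if $z_i=0$. For $i\notin X$, let $U_i$ be $1/\omega_i(J)$ rounded up to a power of 2. Then $z\le U$. Moreover $U_i\le2z_i$ on $X$ and $U_i\le2/\mu_i$ off $X$. Using (13) and $\min(1,2s)\le3s/(1+s)$, we obtain
$$\sum_i\min(1,\omega_{ji}U_i)\le K:=\Big\lceil2+\frac{3\beta^2n'}{r+1}\Big\rceil .$$
So at most $K$ terms of row $j$ reach $a_j$, and those below $a_j$ sum to at most $Ka_j$. This proves (12).

The vector $U$ is determined by $J$, $X$ and the numbers $a_j$ ($j\in J$) and $U_i$ ($i\in X$). There are $2^{O(N\log\beta/\beta^2)}$ choices of $J$ and $X$. Each of the $O(N/\beta^2)$ numbers has $2^{O(\beta)}$ possible values. We list all combinations. $\square$

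**Proof of Proposition 3.2:** Stack $C^1$ and $C^2$ into one matrix $C$, and go through the vectors $U$ of Proposition 4.3. For each $U$, the sets $I_j$ and the numbers $\tau_j$ are known.

Build a circuit $\Psi$ whose inputs encode $z$ and binary fractions $\phi_i,\theta_j\in[0,1)$ with $\beta$ bits each. It performs the following steps.

- It checks that $\Phi$ accepts $z$ and that $z\le U$.
- For $U_i>0$, it checks that $\phi_i$ is the largest $\beta$-bit fraction in $[0,1)$ not exceeding $z_i/U_i$.
- It computes $\sigma_j$, which equals $s_j=\sum_{i\in I_j}C_{ji}z_i+\tau_j\theta_j$ up to a relative rounding error $O(K2^{-\beta})$.
- It checks $\tau_j\le3K\sigma_j$ for each row, and $\sigma_{j_2}\le(1+\alpha/2)\sigma_{j_1}$ for each pair of corresponding rows $j_1$ of $C^1$ and $j_2$ of $C^2$. Constants are rounded to $\beta$ significant bits.

Its size is $O(NK\beta^2)=O(N\beta^6)$.

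For every row with $\tau_j>0$, impose also
$$\Big|\sum_{i\notin I_j}\frac{C_{ji}U_i}{\tau_j}\,\phi_i-\theta_j\Big|\le2^{-\beta}.\tag{14}$$
These are two linear inequalities in the input bits. After division by 2, each has coefficients of total absolute value at most 1. Apply Proposition 4.2.

Any input passing the first two checks and satisfying (14) within $2\gamma$ has
$$|s_j-(Cz)_j|\le(2^{1-\beta}+2\gamma)\tau_j\le3\gamma\tau_j .\tag{15}$$
Note that $\gamma K=O(\beta^{-3})=o(\alpha)$.

(i) For a returned input, $\tau_j=O(K\sigma_j)$. By (15), $\sigma_j=(1+o(\alpha))(Cz)_j$. The last check then implies $C^2z\le(1+\alpha)C^1z$.

(ii) Let $z$ be accepted by $\Phi$ and satisfy $C^2z\le C^1z$. Take $U$ with $z\le U$ and (12). Choose $\phi$ as prescribed, and $\theta$ so that (14) holds. By (12) and (15), again $\sigma_j=(1+o(\alpha))(Cz)_j$. Hence all checks pass, and the run for this $U$ does not fail. $\square$

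We close the section with a reduction in the opposite direction. It shows that the widening does not make the problem easy.

**Theorem 4.1.** *From a CNF formula with $k$ variables and $p$ clauses one can construct, in polynomial time, an interval linear program with $k$ equations and $N=3k+p$ having the following property for all $0\le\varepsilon\le\frac12$ and $0\le\delta<1/(8N)$. If the formula is satisfiable, then $\overline f\ge0$. Otherwise $\overline f^{\,*}=-\infty$.*

**Proof:** We may assume that no clause contains opposite literals. Let $\mathbf B_{ij}$ be $[0,1]$, $[-1,0]$ or $0$ according as variable $i$ occurs in clause $j$ positively, negatively or not at all. Consider
$$\operatorname{Min}\{-e^Tx+e^Ts^1+e^Ts^2\mid \mathbf Bx+s^1-s^2=0,\ x,s^1,s^2\ge0\}.$$

(i) Given a satisfying assignment, use the upper endpoints in the rows of true variables and the lower endpoints in the other rows. Then $e^T(s^1+s^2)\ge\|Bx\|_1\ge e^Tx$. So $\overline f\ge0$.

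(ii) Suppose that a widened scenario has value greater than $-\infty$. Theorem 2.1 gives $\lambda\ge0$ and $w$ with $\max(\lambda,\|w\|_\infty)=1$, such that $\lambda\cdot\text{cost}+w^T\text{column}\ge0$ for every column.

If $|w_i|=1$, one of the two slack columns of row $i$ yields $1-\varepsilon\le(1+\varepsilon)\lambda+N\delta$. Thus $\lambda\ge\frac14$ in every case. Set variable $i$ true exactly when $w_i\ge0$. The column of a false clause would give
$$0\le-(1-\varepsilon)\lambda+N\delta<0 .$$
So the formula is satisfied. $\square$

Hence finding $y$ with (4) is NP-hard, even for a linear objective. By the sparsification lemma [8], any $2^{o(N)}L^{O(1)}$ algorithm for it solves 3-SAT in subexponential time. Some result like Theorem 2.2 is therefore necessary for Theorem 3.1. Replacing $2^{o(N)}$ by $2^{o(k)}$ for unrestricted $n$ would give the same bound for CNF formulas with $k$ variables and arbitrarily many clauses.

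## 5 Illustrative examples and Remarks

**Example 1** Consider the regularized problem
$$\operatorname{Min}\{\tfrac12\|x\|_2^2\mid \mathbf Bx^0+x^1-x^2=\mathbf d,\ x=(x^0,x^1,x^2)\ge0\},$$
with endpoints in $[-1,1]$ and $G=D=I$. The matrix $\mathbf B$ may be dense. Assume that the spectral norm of $|B_c|+B_\Delta$ is bounded by a constant. We show that Theorem 3.1 then gives a small error in the value itself.

Let $M=(B_y,I,-I)$, and let $M^*$ be its widened copy. Then $\|M^*-M\|_2=O(\varepsilon)$. For each $r$, the nonnegative vector $(0,r^+,r^-)$ solves $Mx=r$ and has norm $\|r\|_2$. For large $N$, iterating on the residual gives a nonnegative solution of $M^*x=r$ with norm at most $2\|r\|_2$.

The optimal solution $x$ of scenario $y$ has residual $O(\varepsilon)\|x\|_2+\sqrt N\delta$ in the widened equations. Correcting it in this way, and using $\|G_y^*\|_2=1+O(\varepsilon)$, we get
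$$\sqrt{f_y^*}\le(1+O(\varepsilon))\sqrt{f_y}+O(\sqrt N\delta).$$
So, for large $N$,
$$f_y\le\overline f\le(1+O(\varepsilon))f_y+2\delta .$$

**Example 2** Consider $\operatorname{Min}\{x\mid x=1,\ x=1,\ x\ge0\}$. Here $\overline f=1$, but any positive widening contains an infeasible extremal scenario. Thus (4) permits the enclosure $[1,\infty]$. The theorem controls the backward error for every program. A small error in the value needs moderate sensitivity, as in Corollary 3.1, and exact equations are widened like all other data.

Theorem 3.1 is asymptotic. The exponent $1/50$ has not been optimized, and we make no claim of practical speed. The reduction is independent of how the counting is done, but the stated running time rests on Theorem 2.2, which comes from recent preprints and is not reproved here. We do not obtain the exact value of $\overline f$. It remains open whether the absolute term $\delta$ can be removed, and whether $\varepsilon$ can be made inverse polynomial in $N$ within time $2^{o(N)}$.

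## References

[1] W. Li, M. Xia, H. Li, New method for computing the upper bound of optimal value in interval quadratic program, J. Comput. Appl. Math. (2015), doi:10.1016/j.cam.2015.03.055.

[2] M. Fiedler, J. Nedoma, J. Ramík, J. Rohn, K. Zimmermann, Linear Optimization Problems with Inexact Data, Springer, New York, 2006.

[3] M. Hladík, Optimal value bounds in nonlinear programming with interval data, TOP 19 (2011) 93–106.

[4] M. Hladík, Interval convex quadratic programming problems in a general form, Cent. Eur. J. Oper. Res. 25 (2017) 725–737.

[5] M. Hladík, Strong solvability of restricted interval systems and its applications in quadratic and geometric programming, Linear Algebra Appl. 693 (2024) 4–21.

[6] V. Gabrel, C. Murat, N. Remli, Linear programming with interval right hand sides, Int. Trans. Oper. Res. 17 (2010) 397–408.

[7] G. Xu, S. Burer, Robust sensitivity analysis of the optimal value of linear programming, arXiv:1509.04682.

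[8] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[9] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch, ETH is dead, long live SH, arXiv:2611.02650. (This paper reports the refutations, which are due to OpenAI and Anthropic.)

[10] A refutation of #ETH via ring CSPs, and its algorithmic consequences, arXiv:2612.34699.

[11] A randomized subexponential algorithm for TSP with arbitrary real weights, arXiv:2612.29550.

[12] R. Schuler, An algorithm for the satisfiability problem of formulas in conjunctive normal form, J. Algorithms 54 (2005) 40–44.

[13] J. Alman, R. Williams, Probabilistic polynomials and Hamming nearest neighbors, Proc. 56th IEEE FOCS, 2015.

[14] Z. Jiang, K. Munagala, K. Wang, Approximately stable committee selection, Proc. 52nd ACM STOC, 2020.

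[15] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.

[16] W. S. Dorn, Duality in quadratic programming, Quart. Appl. Math. 18 (1960) 155–162.

[17] W. Oettli, W. Prager, Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, Numer. Math. 6 (1964) 405–409.
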